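# How Far Does Parallel Exploration Scale? A Cubic Law for State Entropy Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

State entropy is commonly maximized by solving a sequence of standard RL problems, each with a reward designed from the earlier solutions. With $N$ parallel agents, $N$ such problems can be solved at once. *How much shorter does the sequence become?* We answer this question in the planning-oracle model. With $S$ states and $R$ rounds, let $M=\min\{NR,R^3\}$. Whenever $M\le S$, the minimax entropy deficit equals $\log(S/M)$ up to a doubly logarithmic additive term. With enough agents, reaching deficit $\epsilon\in[S^{-1/2},1]$ takes $\tilde\Theta((S/\epsilon)^{1/3})$ rounds. At fixed accuracy, the speed-up is therefore linear up to about $S^{2/3}$ agents, and polynomially many more gain only logarithmic factors. The upper bounds come from a count-based algorithm whose agents plan for independently perturbed rewards. The lower bounds hold for all randomized learners, even with exact planning.

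## 1. Introduction

An agent that does not yet know its task can prepare by visiting states as evenly as possible. Hazan et al. (2019) formalized this goal as *state entropy maximization* and reduced it to ordinary RL. The learner rewards rarely visited states, trains a policy for that reward, adds it to a mixture, and repeats.

Consider running this loop on a cluster of simulators. Every iteration is a full training run, and it must wait for the previous one, which determines its reward. The cluster could host thousands of runs at once. They are useful only if their rewards can be chosen before any of their outcomes is known.

De Paola et al. (2025) introduced state entropy maximization for teams of parallel agents. In their appendix, they give each of $N$ agents a planning oracle and state that the number of iterations falls by a factor of $N$. A larger factor is impossible in this model, since one agent can simulate the others. This leaves two questions.

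> *How many agents can state entropy maximization keep usefully busy?*
>
> *How much entropy can be secured in a given number of rounds?*

We find that $R$ rounds with $N$ agents are worth about $\min\{NR,R^3\}$ sequential iterations. In particular, the stated factor of $N$ cannot hold for all team sizes, for any algorithm. A different algorithm does attain it, up to logarithms, until $N\approx R^2$.

**Original Contributions.**

- We define the minimax entropy deficit of parallel learners (Section 3).
- We determine it, including the leading constant when the deficit is large and the exponents of $S$ and $\epsilon$ when it is small (Section 4).
- We give an algorithm that builds a team of $m$ policies in $\tilde O(m/N+m^{1/3})$ rounds (Section 5).

The closest earlier guarantee comes from parallel convex optimization (Chakrabarty et al., 2023). For the dual of our problem, it gives error $\tilde O(\sqrt{S/R^3})$. We obtain $\log(1+\tilde O(S/R^3))$, together with matching lower bounds.

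## 2. Preliminaries

**Notation.** Logarithms are natural, $\mathcal H$ is the Shannon entropy, and $D_{KL}$ is the Kullback–Leibler divergence. For a nonnegative vector $c$, we write $|c|=\sum_s c_s$. The all-ones vector is $\mathbf 1$. Products and functions of vectors act coordinatewise. The letter $C$ denotes a universal constant that may change between occurrences, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors.

**Interaction Model.** Each agent has its own copy of a reward-free MDP with $S\ge2$ states, finitely many actions and horizon $T$. A possibly non-stationary policy $\pi$ has state distribution
$$d_\pi(s)=\frac1T\sum_{t=0}^{T-1}\mathbb P_\pi(s_t=s).$$
Mixing policies averages their state distributions. We write $\mathcal D$ for the polytope of attainable distributions and $\mathcal H^\star=\max_{d\in\mathcal D}\mathcal H(d)$. The *deficit* of $d\in\mathcal D$ is $\mathcal H^\star-\mathcal H(d)$.

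**Parallel Objectives.** A team $\pi_p=(\pi^1,\dots,\pi^m)$ has distribution $d_{\pi_p}=\frac1m\sum_i d_{\pi^i}$. De Paola et al. (2025) consider the infinite-trials objective $\mathcal H(d_{\pi_p})$ and the finite-trials objective $\mathcal J_p(\pi_p)=\mathbb E\,\mathcal H(\hat d)$. We take $\hat d$ to be the pooled empirical state distribution of one independent episode per policy.

**Planning Oracle.** A *planner* is a measurable map from rewards $r\in\mathbb R^S$ to pairs $(\pi,d_\pi)$, where $\pi$ is a deterministic policy maximizing $\langle r,d_\pi\rangle$. This is the exact version of the planning and density oracles of Hazan et al. (2019) and De Paola et al. (2025).

## 3. Problem Formulation

We charge the learner for rounds of planning and for nothing else.

**Definition 3.1 (Parallel Learner).** An *$(N,R)$-learner* is a randomized procedure that accesses the MDP through a planner. In each of at most $R$ rounds, it submits at most $N$ rewards, which may depend on all answers from earlier rounds. It then outputs a mixture of the returned policies.

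**Definition 3.2 (Minimax Deficit).** A learner *guarantees* $\epsilon$ if its output has deficit at most $\epsilon$ with probability at least $2/3$, for every MDP with $S$ states and every planner. The object of study is

> $$\epsilon^\star(S,N,R)=\inf\{\epsilon:\ \text{some $(N,R)$-learner guarantees }\epsilon\}.$$

Throughout, we use
$$M=\min\{NR,\,R^3\},\qquad \lambda=\lceil\log(2SNR)\rceil .$$

## 4. The Cubic Law of Parallel Exploration

We first state the characterization and then the lower bounds behind it. All proofs are in Appendix A.

> **Theorem 4.1.** For all $S,N,R$,
> $$\epsilon^\star(S,N,R)\le\log\Big(1+C\lambda^6\,\frac SM\Big).$$
> Moreover:
>
> (a) If $M\le S$, then $\ \big|\epsilon^\star(S,N,R)-\log(S/M)\big|\le C\log\lambda$.
>
> (b) If $N\ge R^2$ and $S^{1/3}\le R\le\sqrt{S/(128\lambda)}$, then
> $$\frac{S}{C\lambda R^3}\le\epsilon^\star(S,N,R)\le\frac{C\lambda^6S}{R^3}.$$

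**Corollary 4.2.** Let $N$ be at most polynomial in $S$. The number of rounds needed to guarantee $\epsilon$ is

- $\tilde\Theta(S/N+S^{1/3})$ for every fixed $\epsilon>0$;
- $\tilde\Theta((S/\epsilon)^{1/3})$ if $S^{-1/2}\le\epsilon\le1$ and $N\ge(S/\epsilon)^{2/3}$.

For example, take $R=S^{1/6}$ rounds. In the worst case, one agent loses $(\frac56+o(1))\log S$ nats. With $S^{1/3}$ agents the loss is $(\frac12+o(1))\log S$, and it is the same with $S^{100}$ agents.

> **Theorem 4.3.** The minimax deficit satisfies:
>
> (i) $\epsilon^\star\ge\log\dfrac{S-1}{NR}$;
>
> (ii) $\epsilon^\star\ge\log\dfrac{S}{200\lambda^3R^3}$;
>
> (iii) $\epsilon^\star\ge\min\Big\{\dfrac1{16},\ \dfrac{S}{2^{18}\lambda R^3}\Big\}$, provided $128\lambda R^2\le S$.

**Primary Insight.** Bound (i) is the usual sparsity argument for Frank–Wolfe methods (Jaggi, 2013). For (ii) and (iii), an action is a string of length $b$ that selects $b$ states. The available actions lie in $R$ Hamming balls with hidden centers and decreasing radii, apart from a few hidden actions that together cover all the selectable states.

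If consecutive radii differ by about $\sqrt b$, a larger ball beats a smaller one on any reward chosen without knowledge of their centers. Each round thus uncovers only one center. Fitting in $R$ radii requires $b\approx R^2$, so the uncovered actions concentrate on about $Rb\approx R^3$ states.

**Key Remarks.** Bounds (ii) and (iii) do not depend on the linearity of rewards or on the restriction of the output to mixtures (Remark A.5). The hard MDPs do have exponentially many actions. The bounds concern methods that use RL as a black box, and they do not apply to a learner that can enumerate the transition model.

Theorem A.1 of De Paola et al. (2025) states that $10\beta S(N\epsilon)^{-1}\log(10B/\epsilon)$ iterations suffice for a $\beta$-smooth entropy functional with gradient bound $B$. Fix $\epsilon$ and take the functional $-\sum_sd_s\log(d_s+\epsilon/S)$, which is within $\epsilon$ of $\mathcal H$. It has $\beta=\mathrm{poly}(S)$ and $B=O(\log S)$. Polynomially many agents would then reach constant deficit in $O(\log\log S)$ rounds, contradicting (ii). The faulty step in that proof bounds $\|\frac1N\sum_iv_i\|^2$ by $\frac1{N^2}\sum_i\|v_i\|^2$, which omits the cross terms.

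## 5. Speculative Planning for Parallel Exploration

Our starting point is sequential count-based exploration. It keeps a vector $c$ of expected visit counts, initially $\mathbf 1$, and plans for the reward
$$w(c)_s=\log(|c|/c_s).$$
It then adds the returned distribution to $c$. We group these steps into blocks and make three changes, so that a block's planning can be done in advance.

1. **Damping.** The reward is $(1-\tau)x+\tau w$, where $x$ averages earlier values of $w$ and is frozen during the block.
2. **Perturbation.** State $s$ receives Gaussian reward noise of scale proportional to $c_s^{-1/2}$. The reward distributions within a block are then close to one another. Rewards drawn at its start can serve all of its steps through rejection sampling.
3. **Double counting.** Visits made in the current block count twice when $w$ is computed. This produces a surplus in the analysis whenever the counts move quickly, which pays for ending the block early.

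Movement is measured by a scaled squared Hellinger distance,
$$Q(c,c')=|c|\sum_s\Big(\sqrt{c_s/|c|}-\sqrt{c'_s/|c'|}\Big)^2 .$$
For a target team size $m\ge2$, put $\ell=\log(mS)$, $\Lambda=\sqrt{2\ell}$, $\nu=\min\{m,S\}$, and
$$\kappa=\frac{\sqrt{\nu/m}}{32\Lambda},\qquad \tau_0=\frac1{2(m\ell^2)^{1/3}},\qquad \theta=\frac{\kappa^2}{64\tau_0^2\ell}.$$
Let $\varphi_y$ be the density of $\mathcal N(y,\operatorname{diag}(\sigma^2))$ for the current noise scales $\sigma$.

> **Algorithm 1: Speculative Planning for State Entropy (SPSE)**
>
> Set $c=\mathbf 1$, $x=0$, $i=0$. While $i<m$, run the following block.
>
> 1. Set $A=i+2$, $\tau=\max\{\tau_0,1/A\}$, $\sigma_s=\kappa/\sqrt{c_s}$, $\Delta=0$ and $y^0=(1-\tau)x+\tau w(c)$. Empty the queue.
> 2. Increase $i$ by one. Set $w_i=w(c+2\Delta)$ and $y_i=(1-\tau)x+\tau w_i$.
> 3. If the queue is empty, draw $N$ independent rewards from $\varphi_{y^0}$. Submit them in **one round**, and enqueue the triples (reward, policy, distribution).
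> 4. Remove the first triple $(z,\pi,d)$. Accept it with probability $\min\{1,\varphi_{y_i}(z)/(e\,\varphi_{y^0}(z))\}$. On rejection, go to line 3.
> 5. Set $\pi^i=\pi$, $d_i=d$ and $\Delta\leftarrow\Delta+d_i$.
> 6. If $i<m$, $|\Delta|<\lfloor\tau A\rfloor$ and $Q(c,c+2\Delta)\le\theta$, go to line 2.
> 7. Set $c\leftarrow c+\Delta$ and $x\leftarrow(w_1+\dots+w_i)/(i+2)$.
>
> **Output:** the team $\pi_p=(\pi^1,\dots,\pi^m)$.

> **Theorem 5.1.** For all $m\ge2$ and $N\ge1$, with probability at least $2/3$, SPSE uses at most
> $$30\,m/N+C\,m^{1/3}\ell^{5/3}$$
> rounds and returns a team with
> $$\mathcal H^\star-\mathcal H(d_{\pi_p})\le\log\Big(1+\frac Sm\Big)+\frac{51S}{m}\log\Big(1+\frac mS\Big).$$

Neither bound depends on the horizon or the number of actions. The last term never exceeds $51$, and it vanishes as $m/S\to\infty$. The guarantee also transfers to finite trials.

**Corollary 5.2.** On the event of Theorem 5.1, every team $\pi'_p$ of any size satisfies
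$$\mathcal J_p(\pi'_p)-\mathcal J_p(\pi_p)\le2\log\Big(1+\frac Sm\Big)+\frac{51S}{m}\log\Big(1+\frac mS\Big).$$

## 6. Related Work

**State Entropy Maximization.** Hazan et al. (2019) use $\tilde O(S/\epsilon^2)$ sequential planning calls. Tiapkin et al. (2023) treat the problem as a prediction game against a count-based forecaster. Our reward $w(c)$ and its logarithmic regret follow that approach. The parallel objectives are due to De Paola et al. (2025), and De Paola et al. (2026) develop a policy gradient method for large teams. Barnea et al. (2026) trade agents against phases in reward-free exploration, where the resource is sampled episodes and the obstacle is the horizon.

**Parallel Optimization.** Duchi et al. (2012) use randomized smoothing to reduce the number of rounds. Dubois-Taine et al. (2022) apply it to parallel linear optimization oracles, obtaining $\tilde O(\epsilon^{-1/2})$ rounds with constants that depend on smoothness and dimension. Cube-root rates appear in Bubeck et al. (2019) and in the ball acceleration of Carmon et al. (2020). Reusing Gaussian queries at nearby points is due to Carmon et al. (2023), who reweight the samples.

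The closest upper bound is that of Chakrabarty et al. (2023). They minimize $\ell_\infty$-Lipschitz convex functions on a cube in $\tilde O(S^{1/3}\epsilon^{-2/3})$ rounds and $\tilde O(S/\epsilon^2)$ queries. The entropy dual is such a function, up to logarithmic rescaling. With $N=\lceil(S/\epsilon)^{2/3}\rceil$, Theorem 5.1 improves these bounds to $\tilde O((S/\epsilon)^{1/3})$ and $\tilde O(S/\epsilon)$. It also returns the policies, and it remains informative far below $S^{1/3}$ rounds. Our block structure resembles gradient sliding (Lan, 2016), and retaining half of the inner displacement resembles Lookahead (Zhang et al., 2019).

**Lower Bounds on Rounds.** Hiding one random object per round goes back to Karp et al. (1988) and Nemirovski (1994), both of whom obtain cube-root bounds; see also Diakonikolas and Guzmán (2019). The constraints we use for Theorem 4.3(iii) are inspired by the wall function of Bubeck et al. (2019). These bounds do not directly apply here, since our objective is fixed and known and every answer must be a state distribution.

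## 7. Conclusions

In the planning-oracle model, the entropy that parallel agents can secure is governed by $\min\{NR,R^3\}$. Giving the agents independently perturbed rewards attains this law, and no other way of coordinating them improves on it beyond logarithmic terms in the ranges of Theorem 4.1.

We have not settled the complexity for $\epsilon<S^{-1/2}$, or for vanishing $\epsilon$ with fewer than $(S/\epsilon)^{2/3}$ agents. We also do not know whether the barrier persists with polynomially many actions. The constants in SPSE were chosen for the proof, and the algorithm has not been tested empirically.

## A. Main Proofs

### A.1. Proof of Theorem 5.1

Let $\Psi(c)=|c|\,\mathcal H(c/|c|)$. This function is concave and positively homogeneous, hence superadditive, and $\nabla\Psi=w$. Gibbs' inequality gives $\Psi(c')\le\langle w(c),c'\rangle$ for positive vectors $c,c'$.

Put $G=S\log(1+m/S)$. Considering $m\le S$ and $m\ge S$ separately shows that
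$$\nu\log2\le G\le\nu\ell. \tag{1}$$
In every block, $\tau\le\frac12$ and $|\Delta|\le\tau A\le|c|/2$, so the next lemma applies.

**Lemma A.1.** Let $c\ge\mathbf 1$ and $\Delta\ge0$ with $|\Delta|\le|c|/2$. Write $c'=c+2\Delta$ and $Q=Q(c,c')$. Then:

(a) $\frac12[\Psi(c')-\Psi(c)]\le\Psi(c+\Delta)-\Psi(c)-Q/4$;

(b) $\sum_sc_s\,(w(c')_s-w(c)_s)^2\le8Q$;

(c) $\sum_s\Delta_s/\sqrt{c_s}\le4\sum_s(\sqrt{c_s+\Delta_s}-\sqrt{c_s})+4Q$.

*Proof.* Let $p,p',\bar p$ be the normalizations of $c$, $c'$ and $c+c'$. Using $D_{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|_2^2$, the same bound for $p'$, and $|c'|\ge|c|$, we get
$$2\Psi(c+\Delta)-\Psi(c)-\Psi(c')=|c|D_{KL}(p\|\bar p)+|c'|D_{KL}(p'\|\bar p)\ge\frac{|c|}2\|\sqrt p-\sqrt{p'}\|_2^2=\frac Q2 .$$
This is (a).

Let $\rho_s=p'_s/p_s$, so that $Q=\sum_sc_s(\sqrt{\rho_s}-1)^2$. Since $|c'|\le2|c|$, we have $\rho_s\ge\frac12$. Hence $|\log\rho_s|\le2\sqrt2\,|\sqrt{\rho_s}-1|$, which gives (b).

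For (c), first suppose $\Delta_s\le8c_s$. Then $\sqrt{c_s+\Delta_s}+\sqrt{c_s}\le4\sqrt{c_s}$, so $\Delta_s/\sqrt{c_s}\le4(\sqrt{c_s+\Delta_s}-\sqrt{c_s})$. Otherwise $\rho_s\ge\Delta_s/c_s>8$, and
$$4c_s(\sqrt{\rho_s}-1)^2\ge c_s\rho_s\ge\Delta_s\ge\Delta_s/\sqrt{c_s}.\qquad\square$$

We first analyze an *ideal process*. It replaces lines 3 and 4 by one planning call on $z_i=y_i+\sigma\xi_i$, where $\xi_i$ is a fresh standard Gaussian vector. Let $Q_j$ be the value of $Q(c,c+2\Delta)$ at the last execution of line 6 in block $j$. Define
$$c^{\rm f}=\mathbf 1+\sum_{i=1}^md_i,\qquad X=\max_{d\in\mathcal D}\Psi(\mathbf 1+md)-\Psi(c^{\rm f}).$$
Convexity of $\mathcal D$ gives $X\ge0$.

**Lemma A.2.** In the ideal process, $\mathbb E\big[X+\frac18\sum_jQ_j\big]\le5G$.

*Proof.* We bound $\mathbb E\sum_i\langle w_i+\sigma\xi_i,d_i\rangle$ from both sides. Here $\sigma$ always refers to the block containing step $i$.

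**Bounding the count rewards.** Just before step $i$, let $\hat c=c+\Delta$ and $c'=c+2\Delta\ge\hat c$. Concavity gives
$$\langle w(c'+2d_i),d_i\rangle\le\tfrac12[\Psi(c'+2d_i)-\Psi(c')].$$
Also,
$$w(c')_s-w(c'+2d_i)_s\le\log(1+2d_{i,s}/c'_s)\le2\log(1+d_{i,s}/\hat c_s).$$
Since $d_{i,s}\le1$, it follows that
$$\langle w_i,d_i\rangle\le\tfrac12[\Psi(c'+2d_i)-\Psi(c')]+2\sum_s\log\frac{\hat c_s+d_{i,s}}{\hat c_s}.$$
Sum within each block, apply Lemma A.1(a), and sum over blocks. Jensen's inequality gives $\sum_s\log c^{\rm f}_s\le G$, so
$$\sum_i\langle w_i,d_i\rangle\le\Psi(c^{\rm f})-\Psi(\mathbf 1)-\tfrac14\sum_jQ_j+2G. \tag{2}$$

**Bounding the noise.** Since $\sigma_s\le\kappa$,
$$\langle\sigma\xi_i,d_i\rangle\le\Lambda\langle\sigma,d_i\rangle+\kappa\sum_s(\xi_{i,s}-\Lambda)_+ ,$$
and $\mathbb E(\xi_{i,s}-\Lambda)_+\le e^{-\Lambda^2/2}=1/(mS)$. The inequality $\sqrt{1+t}-1\le\min\{t,\sqrt t\}$ and Cauchy–Schwarz give $\sum_s(\sqrt{c^{\rm f}_s}-1)\le\sqrt{m\nu}$. Lemma A.1(c) now yields
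$$\mathbb E\sum_i\langle\sigma\xi_i,d_i\rangle\le4\Lambda\kappa\Big(\sqrt{m\nu}+\mathbb E\sum_jQ_j\Big)+\kappa\le\frac\nu8+\frac18\mathbb E\sum_jQ_j+\frac1{32}. \tag{3}$$

**Using the optimality of the planner.** Let $g(r)=\max_{d\in\mathcal D}\langle r,d\rangle$. Let $f_j(r)=\mathbb E_\xi\,g(r+\sigma\xi)$, with the noise scales of block $j$. These functions are convex. The scales are nonincreasing from block to block, so Jensen's inequality gives $f_j\ge f_{j+1}\ge g$.

For a step $i$ in block $j$, we have $\tau(w_i+\sigma\xi_i)=z_i-(1-\tau)(x+\sigma\xi_i)$. Since $\langle z_i,d_i\rangle=g(z_i)$,
$$\tau\langle w_i+\sigma\xi_i,d_i\rangle\ge g(z_i)-(1-\tau)\,g(x+\sigma\xi_i).$$
The quantities $j,x,\tau,\sigma,y_i$ are determined before $\xi_i$ is drawn. Therefore
$$\mathbb E[\langle w_i+\sigma\xi_i,d_i\rangle\mid\xi_1,\dots,\xi_{i-1}]\ge f_j(x)+\frac{f_j(y_i)-f_j(x)}\tau. \tag{4}$$

We sum the right-hand sides pathwise. If block $j$ has $n$ steps, its updated average is
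$$x^+=\frac{Ax+\sum_iw_i}{A+n}=\Big(1-\frac n{\tau(A+n)}\Big)x+\frac1{\tau(A+n)}\sum_iy_i,$$
where the sums run over the block. This is a convex combination because $n\le\tau A$. The right-hand sides of (4) thus sum over the block to at least $(A+n)f_j(x^+)-Af_j(x)$.

Now telescope, using $f_j\ge f_{j+1}\ge g$ and the homogeneity of $g$. The total is at least $g(\sum_{i=1}^mw_i)-2f_1(0)$. Moreover, $f_1(0)\le\kappa\,\mathbb E\max_s\xi_s\le\kappa\Lambda\le1/32$.

Every entry of $w_i$ is at most $\log(S+2m)$. For $d\in\mathcal D$, Gibbs' inequality therefore gives
$$\Psi(\mathbf 1+md)\le S\log(S+2m)+m\langle w_i,d\rangle\le\Psi(\mathbf 1)+2G+m\langle w_i,d\rangle .$$
Averaging over $i$ and maximizing over $d$ bounds $g(\sum_iw_i)$ from below. Hence
$$\mathbb E\sum_i\langle w_i+\sigma\xi_i,d_i\rangle\ge\max_{d\in\mathcal D}\Psi(\mathbf 1+md)-\Psi(\mathbf 1)-2G-\frac1{16}. \tag{5}$$

Combining (2), (3) and (5) gives $\mathbb E[X+\frac18\sum_jQ_j]\le4G+\nu/8+3/32$. This is at most $5G$ by (1). $\square$

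**Lemma A.3.** SPSE and the ideal process can be coupled to use the same $m$ accepted rewards with probability at least $49/50$. In expectation, SPSE examines at most $3m$ triples.

*Proof.* At line 2, either $\Delta=0$ and $y_i=y^0$, or else $\tau=\tau_0$ and $Q(c,c+2\Delta)\le\theta$. Indeed, a block with $\tau>\tau_0$ has only one step. In both cases Lemma A.1(b) gives
$$\mu^2:=\sum_s\frac{(y_{i,s}-y^0_s)^2}{\sigma_s^2}\le\frac{8\tau_0^2\theta}{\kappa^2}=\frac1{8\ell}.$$
Under $\varphi_{y_i}$, the variable $\log(\varphi_{y_i}/\varphi_{y^0})$ is $\mathcal N(\mu^2/2,\mu^2)$. It exceeds $1$ with probability at most $e^{1/2-4\ell}\le1/(50m)$. Hence $\psi=\min\{\varphi_{y_i},e\varphi_{y^0}\}$ has integral at least $1-1/(50m)$.

No queued triple is used before it is removed. Given the earlier decisions, each examined reward is therefore a fresh sample from $\varphi_{y^0}$. It is accepted with probability $e^{-1}\int\psi\ge1/3$. The accepted reward has density $\psi/\int\psi$, which is within $1/(50m)$ of $\varphi_{y_i}$ in total variation. Coupling the $m$ steps in turn proves the claim. $\square$

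**Counting the rounds.** Consider the ideal process. A block of full length $\lfloor\tau A\rfloor$ multiplies $A$ by at least $1+\tau_0/2$, so there are at most $3\ell/\tau_0$ such blocks. Every other block, except possibly the last, has $Q_j>\theta$. By Lemma A.2 and (1), the expected number of blocks is at most
$$1+\frac{3\ell}{\tau_0}+\frac{40\nu\ell}\theta=1+\frac{3\ell}{\tau_0}+40\cdot2^{17}m\tau_0^2\ell^3\le Cm^{1/3}\ell^{5/3}. \tag{6}$$
In SPSE, a block that examines $P$ triples uses $\lceil P/N\rceil$ rounds. The total number of rounds is thus at most the number of blocks plus $1/N$ times the number of examined triples.

**Bounding the deficit.** Superadditivity gives $\max_{d\in\mathcal D}\Psi(\mathbf 1+md)\ge\Psi(\mathbf 1)+m\mathcal H^\star$. The entropy of a mixture is at most the average entropy of its components plus the entropy of its weights, so
$$\Psi(c^{\rm f})\le\Psi(\mathbf 1)+m\mathcal H(d_{\pi_p})+G+m\log(1+S/m).$$
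The deficit is therefore at most $\log(1+S/m)+(G+X)/m$.

By Markov's inequality, each of the following has probability at most $1/10$:

- the ideal process has $X>50G$;
- its number of blocks exceeds ten times the bound (6);
- SPSE examines more than $30m$ triples.

Including the coupling, the failure probability is at most $0.32$. This proves Theorem 5.1. $\square$

### A.2. Proof of Theorem 4.3

All MDPs below start in a root state and then move to an absorbing state. If $p$ is the law of that state, the state entropy is $(1-1/T)\mathcal H(p)$ plus a constant depending only on $T$. Since $T$ is arbitrary, it suffices to prove the bounds for the deficit of $p$. At absorbing states the planner uses a fixed action.

For (i), give the root one action leading to each of the $S-1$ absorbing states. A mixture of $NR$ deterministic policies has $\mathcal H(p)\le\log(NR)$, while the optimum is $\log(S-1)$.

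**The construction for (ii) and (iii).** Take integers $q\ge4$ and $k\ge2$, and set
$$\delta=2qR\lambda,\qquad b=qR\delta=2q^2R^2\lambda .$$
Assume $kb\le S-1$. The absorbing states are the pairs in $\{1,\dots,b\}\times\mathbb Z_k$, and any remaining states are unreachable. Let $u$ be the uniform distribution on these pairs.

Actions are strings $a\in\mathbb Z_k^b$. Let $p_a$ be uniform on $\{(i,a_i):i\le b\}$, and let $\operatorname{agr}(a,a')$ count the positions where two strings agree.

Draw independent uniform strings $U_1,\dots,U_R,V$, and let $\mathcal V=\{V+j\mathbf 1:j\in\mathbb Z_k\}$. With thresholds $h_j=b-(R+1-j)\delta$, define
$$B_j=\{a:\operatorname{agr}(a,U_j)\ge h_j\},\qquad B_{\le t}=B_1\cup\dots\cup B_t,$$
$$W_t=\{a:\operatorname{agr}(a,U_j)\ge b/k-\delta/2\ \text{ for all }j\le t\}.$$
Note that $h_j\ge(1-1/q)b$ and $h_{R+1}=b$. The *admissible* strings are
$$\mathcal G=\{U_1\}\cup\mathcal V\cup(W_R\cap B_{\le R}).$$
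At the root, an admissible action $a$ has next-state law $p_a$. Every other action has law $p_{U_1}$. The uniform mixture over $\mathcal V$ yields $u$, so the deficit of $p$ is exactly $D_{KL}(p\|u)$.

A reward $r$ ranks all strings by $\langle r,p_a\rangle$, with ties broken lexicographically. The planner returns the highest-ranked admissible string, which is exactly optimal.

**Lemma A.4.** For every $(N,R)$-learner, with probability at least $7/8$, both $U_1$ and all returned strings lie in $W_R\cap B_{\le R}$.

*Proof.* We use the bounded-differences inequality (McDiarmid, 1989). Suppose that changing one coordinate of a uniform string changes a function $F$ by at most $1$. Then each of the events $F\ge\mathbb EF+\delta/2$ and $F\le\mathbb EF-\delta/2$ has probability at most
$$e^{-\delta^2/(2b)}=e^{-\lambda}. \tag{7}$$

Let $E_0$ be the event $\{U_1\}\cup\mathcal V\subseteq W_R$. By (7), it fails with probability at most $(k+1)Re^{-\lambda}$. On $E_0$, we have $\mathcal G=W_R\cap(B_{\le R}\cup\mathcal V)$.

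Fix the learner's random seed and run it against a *truncated planner*. In round $t$, this planner returns the highest-ranked string $a^\circ$ of $W_{t-1}\cap B_{\le t}$, or $U_1$ if that set is empty. Its answers in round $t$ use only $U_1,\dots,U_t$. The queries in round $t$ thus depend only on $U_1,\dots,U_{t-1}$.

Condition on these $t-1$ strings and fix one query of round $t$. List $W_{t-1}$ in decreasing rank as $a^{(1)},\dots,a^{(J)}$. Define
$$F_v(U)=\max_{i\le v}\operatorname{agr}(a^{(i)},U),\qquad F_0=0.$$
Let $v\in\{0,\dots,J\}$ be the largest index with $\mathbb EF_v(U)\le h_t+\delta/2$ for uniform $U$. By (7), each individual inequality below fails with probability at most $e^{-\lambda}$.

1. $F_v(U)<h_t+\delta$ for each $U\in\{U_{t+1},\dots,U_R\}\cup\mathcal V$.
2. $F_{v+1}(U_t)\ge h_t$, if $v<J$.
3. $\operatorname{agr}(a^\circ,U_j)\ge b/k-\delta/2$ for each $t<j\le R$.
4. $\operatorname{agr}(a',U_t)\ge b/k-\delta/2$, where $a'$ is the highest-ranked string of $W_{t-1}\cap B_{\le t-1}$, if that set is nonempty.

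Items 3 and 4 use that $a^\circ$ is independent of the later centers and that $a'$ is independent of $U_t$. There are at most $2R+k$ inequalities in total. Suppose they all hold, together with $E_0$. Then $W_{t-1}\cap B_{\le t}$ contains $U_1$ and is nonempty.

*No admissible string outranks $a^\circ$.* Any string of $W_{t-1}$ ranked above $a^\circ$ is among $a^{(1)},\dots,a^{(v)}$. This is trivial if $v=J$, and follows from item 2 otherwise. By item 1, such a string lies in no later ball and is not in $\mathcal V$. By the choice of $a^\circ$, it is not in $B_{\le t}$ either. Finally, $\mathcal G\subseteq W_{t-1}$.

*The string $a^\circ$ is admissible.* It lies in $W_{t-1}\cap B_{\le t}$, and item 3 gives the constraints with $j>t$. If $a^\circ\in B_t$, constraint $t$ holds because $h_t\ge3b/4\ge b/k$. Otherwise $a^\circ=a'$, and item 4 applies.

The two planners therefore give the same answer to this query. If this holds for every query of the truncated run, the true and truncated runs coincide by induction on the round. Since $S>kb\ge32kR^2$, the total failure probability is at most
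$$[NR(2R+k)+(k+1)R]\,e^{-\lambda}\le4NkR^2e^{-\lambda}\le\tfrac18NSe^{-\lambda}\le\tfrac18 .\qquad\square$$

On the event of Lemma A.4, the output $p$ is a mixture of distributions $p_a$ with $a\in W_R\cap B_{\le R}$.

**Proof of (ii).** We may assume $S>200\lambda^3R^3$. Take $q=4\lambda$, so that $b=32R^2\lambda^3$, and take $k=\lfloor(S-1)/b\rfloor\ge S/(2b)\ge3R$.

The union of the supports of $p_{U_1},\dots,p_{U_R}$ has $p$-mass at least $1-1/q$ and $u$-mass at most $R/k$. Data processing and $\log k\le\lambda$ give
$$D_{KL}(p\|u)\ge\Big(1-\frac1q\Big)\log\frac kR-\log2\ge\log\frac kR-1\ge\log\frac S{200\lambda^3R^3}.$$

**Proof of (iii).** Take $q=4$, so that $b=32R^2\lambda$, and take $k=\min\{\lfloor(S-1)/b\rfloor,160R\}$. The hypothesis gives $\lfloor(S-1)/b\rfloor\ge S/(2b)\ge2$. On the absorbing states, define
$$Z=\sum_{j=1}^R\big(b\,p_{U_j}-\mathbf 1/k\big).$$
A string $a\in W_R\cap B_{\le R}$ agrees with some center in at least $3b/4$ positions, and with every center in at least $b/k-\delta/2$. Hence
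$$\langle p_a,Z\rangle=\sum_j\Big(\frac{\operatorname{agr}(a,U_j)}b-\frac1k\Big)\ge\frac34-\frac12-\frac{R\delta}{2b}=\frac18 .$$
The same bound holds for $p$.

Put $\eta=k/(160R)\le1$ and $Y=\log\langle u,e^{\eta Z}\rangle$. Since $\langle u,Z\rangle=0$, we have $Y\ge0$. Each entry of $Z$ is a centered binomial variable with parameters $R$ and $1/k$. Jensen's inequality gives
$$\mathbb EY\le\frac Rk(e^\eta-1-\eta)\le\frac{R\eta^2}k .$$
Thus $Y\le10R\eta^2/k$ with probability at least $9/10$. In that case, the variational inequality $D_{KL}(p\|u)\ge\eta\langle p,Z\rangle-Y$ yields
$$D_{KL}(p\|u)\ge\frac\eta8-\frac{10R\eta^2}k=\frac k{2560R}\ge\min\Big\{\frac1{16},\frac S{2^{18}\lambda R^3}\Big\}.$$

In both (ii) and (iii), the bound holds with probability at least $1-\frac18-\frac1{10}$ over the hidden strings and the seed. Some fixed choice of strings therefore leaves the learner a probability below $2/3$ of doing better. $\square$

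**Remark A.5.** Lemma A.4 uses only that a query specifies a ranking of strings. Bounds (ii) and (iii) thus remain valid if a query may request the deterministic policy maximizing an arbitrary function of its state distribution.

They also remain valid if the learner may output any policy. Replace each action $a$ by pairs $(a,\omega)$ with $\omega\in\{1,\dots,L\}$. For each string, independently choose one correct label uniformly at random, and let incorrectly labeled actions behave like $U_1$. The planner returns its string with the correct label.

Given the hidden strings and the transcript, the labels of unreturned strings are uniform. Any output policy therefore puts expected mass at most $1/L$ on their correct pairs. Its law $p$ is within expected total variation $1/L$ of a mixture of $p_{U_1}$ and the returned distributions. Letting $L\to\infty$ and using uniform continuity of entropy gives the same bounds.

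### A.3. Proofs of Theorem 4.1 and the Corollaries

*Proof of Theorem 4.1.* Let $m=\lfloor M/(C_0\lambda^5)\rfloor$ for a large universal constant $C_0$. If $m<2$, the upper bound follows because every deficit is at most $\log S$.

Otherwise $m\le NR$, so $\ell\le\lambda$, and the round bound of Theorem 5.1 is at most $R$. Run SPSE, and output any returned policy if it requests more than $R$ rounds. Put $\alpha=S/m$ and $t=51\alpha\log(1+1/\alpha)$. With probability at least $2/3$, the deficit is at most $\log((1+\alpha)e^t)$. Since $t\le51\min\{1,\alpha\ell\}$,
$$(1+\alpha)e^t\le1+C\alpha\ell\le1+C\lambda^6S/M .$$
Part (a) follows from this bound and Theorem 4.3(i)–(ii). In part (b) we have $M=R^3\ge S$, and Theorem 4.3(iii) applies. $\square$

*Proof of Corollary 4.2.* For the upper bounds, we may assume $\epsilon\le1$ and apply Theorem 5.1 with $m=\lceil C(S/\epsilon)\log(2/\epsilon)\rceil$.

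For the lower bounds, we may assume $R\le S$, so that $\lambda=O(\log S)$. Theorem 4.3(i)–(ii) covers fixed $\epsilon$, and it also covers the second claim for $\epsilon\ge1/16$. If $S^{-1/2}\le\epsilon<1/16$, part (iii) implies that either $R^3\ge S/(2^{18}\lambda\epsilon)$, or
$$R^2>\frac S{128\lambda}\ge\frac{(S/\epsilon)^{2/3}}{128\lambda}.\qquad\square$$

*Proof of Corollary 5.2.* Fix the team and write $d=d_{\pi_p}=\mathbb E\hat d$. Each $\hat d_s$ averages $m$ independent variables in $[0,1]$, so $\operatorname{Var}(\hat d_s)\le d_s/m$. By Jensen's inequality,
$$\mathcal H(d)-\mathcal J_p(\pi_p)=\mathbb E\,D_{KL}(\hat d\|d)\le\log\sum_{s:\,d_s>0}\frac{\mathbb E\hat d_s^{\,2}}{d_s}\le\log\Big(1+\frac Sm\Big).$$
Concavity gives $\mathcal J_p(\pi'_p)\le\mathcal H^\star$ for every team, and Theorem 5.1 completes the proof. $\square$
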